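# Tunnelling and 1/t relaxation in one-dimensional Mean Field Games with negative coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study how a quadratic Mean Field Game with repulsive interactions reaches its ergodic state when the Thomas-Fermi density has two components. The agents move on a bounded interval, in a double well, with weak noise $\sigma$. For arbitrary initial and terminal conditions we obtain the mass imbalance between the wells, with explicit errors, after a time polynomial in $1/\sigma$ and far from the end of the game. The boundary conditions enter only through a sign and a delay $t_0$. Between $t_0$ and an exponentially long tunnelling time, the chemical potentials of the wells differ to leading order by $2\mu\sigma^2/t$, where $\mu$ is the weight of the control cost. This coefficient depends neither on the potential nor on the interaction strength. We bound the delay for slightly unbalanced crowds. For a narrow crowd in wells of equal depth, we compute its exponent in the limit of weak noise followed by weak coupling.**

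**Contents.** 1 Introduction · 2 Quadratic Mean Field Games in a double well · 3 Static game: the ergodic state · 4 Time dependent problem: the slow regime · 5 The full game · 6 Conclusion · Appendices A–E

## 1 Introduction

Mean Field Games [1,2] describe a large population of optimizing agents by a backward equation for their value function and a forward equation for their density. When the agents avoid each other and the game is long, the solution spends most of its time near a stationary *ergodic state* [3]. At fixed noise this state is approached exponentially fast under broad assumptions [3,4,5], with constants that depend on the noise. Without noise, convergence holds in a time-averaged sense [6].

Quadratic games allow a finer description, because they can be written as a non-linear Schrödinger equation in imaginary time [7,8]. Bonnemain, Gobron and Ullmo [9] used this form to study strong negative coordination. They describe the ergodic density by the Thomas-Fermi approximation, and obtain the relaxation rates from the spectrum of $\hat D=-\nabla(m_{\rm er}\nabla\,\cdot)$.

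If the Thomas-Fermi density has two components, the kernel of $\hat D$ contains a perturbation of zero total mass, which moves agents from one component to the other. Its rate is zero. How, then, does the game find the right division of its population? Double wells have served as numerical examples [10,11], but we know of no analysis of this question.

We answer it on a bounded interval with reflecting ends, for small $\hbar=\mu\sigma^2$. Let $q(t)$ be the excess mass in the left well. Theorem 1 shows that, for all boundary conditions and for $\hbar^{-N}\le t\le\hbar^NT$,

$$\kappa\,q(t)\simeq\pm\frac{2\hbar\,\omega}{\sinh\omega(t+t_0)} .\tag{1}$$

Here $T$ is the duration of the game and $N$ an absolute constant. The stiffness $\kappa$ converts mass into chemical potential, and $\omega$ is exponentially small. If the two components have lengths $\ell_1,\ell_2$ and $g<0$ is the coupling, then for $t_0\ll t\ll1/\omega$ Eq. (1) becomes

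$$|g|\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)|q(t)|\simeq\frac{2\mu\sigma^2}{t}.\tag{2}$$

This window can be exponentially long. For suitable small initial imbalances, $t_0$ is at most polynomial in $1/\hbar$ (Theorem 2). For narrow initial distributions, as considered in [9], Theorem 3 determines $\hbar\log t_0$ to any prescribed accuracy. It assumes wells of equal depth, an exponentially long game, and a small coupling fixed before $\hbar\to0$.

The mechanism is an imaginary-time counterpart of the Josephson effect between two condensates [12,13,14], for which mode reductions have been proved in real time at weak nonlinearity [15]. In the game the Josephson phase is unbounded, and the law (2) arises when it is large. Our proofs also draw on the ground-state diffusion approach to tunnelling [16], the potential theory of metastability [17], the monotonicity identity of [1], and the order structure found by Guéant [7].

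The paper is organized as follows. Section 2 sets up the model. Section 3 describes the ergodic state and defines $\kappa$ and $\omega$. Section 4 reduces the dynamics to a pendulum equation and proves (1). Section 5 matches this regime to the initial condition, and Section 6 concludes. Technical estimates are proved in the appendices.

## 2 Quadratic Mean Field Games in a double well

### 2.1 The model

We take the model of [9] on a compact interval $I=[x_-,x_+]$. Dividing the cost by $\mu$, we may assume $\mu=1$. With $\hbar=\sigma^2$, $V=-U_0$ and $G=-g>0$, the equations are

$$\partial_tu=\tfrac12u_x^2-\tfrac\hbar2u_{xx}-V-Gm,\qquad \partial_tm=(mu_x)_x+\tfrac\hbar2m_{xx},\tag{3}$$

with Neumann conditions at $x_\pm$. The initial density $m_0\ge0$ is continuous with unit mass, and the terminal cost $u(T,\cdot)=c_T$ is continuous. Solutions are continuous on $[0,T]\times I$ and classical for $0<t<T$. Their existence is recalled in Appendix D.

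Define $\lambda_0$ by $\int(\lambda_0-V)_+=G$, so that $\rho_0=(\lambda_0-V)_+/G$ is the Thomas-Fermi density. We assume throughout:

**(H)** *$V$ is smooth and $\min V=0$. There are points $x_-<b_1<b_0<b_2<x_+$ such that $V$ is strictly decreasing, increasing, decreasing and increasing on the four successive intervals. Moreover $V(b_1),V(b_2)<\lambda_0<V(b_0),V(x_\pm)$.*

Thus $\{\rho_0>0\}$ consists of two intervals $I_1,I_2$, of lengths $\ell_1,\ell_2$. Let $d_i(x)$ be the distance from $x$ to $I_i$ for the length element $\sqrt{2(V-\lambda_0)_+}\,dx$. Let $S>0$ be the distance between $I_1$ and $I_2$.

We write $C$ for constants that depend only on $V$ and $G$, and $P$ for powers $\hbar^{-j}$ with an absolute exponent $j$. Both may change from line to line. We take $\hbar$ small in terms of $V$, $G$ and any other fixed parameters. No constant depends on $m_0$, $c_T$ or $T$.

### 2.2 Schrödinger representation

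The functions $\Phi=e^{-u/\hbar}$ and $\Gamma=m/\Phi$ satisfy [7,8]

$$-\hbar\,\partial_t\Phi=\tfrac{\hbar^2}2\Phi_{xx}-(V+Gm)\Phi,\qquad \hbar\,\partial_t\Gamma=\tfrac{\hbar^2}2\Gamma_{xx}-(V+Gm)\Gamma .\tag{4}$$

The ergodic density $\rho=\Psi^2$ minimizes $\int\frac{\hbar^2}2\Psi'^2+V\rho+\frac G2\rho^2$ at unit mass. Hence $\Psi>0$, $\Psi'(x_\pm)=0$, and

$$\tfrac{\hbar^2}2\Psi''=(V+G\rho-\lambda)\Psi .\tag{5}$$

Put $u_{\rm er}=-\hbar\log\Psi$, $\Phi=e^{\lambda t/\hbar}\Psi\varphi$, $\Gamma=e^{-\lambda t/\hbar}\Psi\gamma$ and $W=m-\rho$. Then $m=\rho\varphi\gamma$, and

$$-\partial_t\varphi=L\varphi-\tfrac G\hbar W\varphi,\qquad\partial_t\gamma=L\gamma-\tfrac G\hbar W\gamma,\qquad Lf=\frac{\hbar}{2\rho}(\rho f')' .\tag{6}$$

The operator $L$ generates the motion of one agent in the ergodic state. It is self-adjoint for $\langle f,f_1\rangle=\int\rho ff_1$.

## 3 Static game: the ergodic state

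### 3.1 Shape of the density

**Lemma 1** (Appendix A). *As $\hbar\to0$:*

*(a) $\lambda\to\lambda_0$, $\rho\to\rho_0$ uniformly, and $|\rho'/\rho|\le C/\hbar$.*

*(b) There are points $x_1<x_0<x_2$, with $x_i\to b_i$ for $i=1,2$, such that $\rho$ increases on $[x_-,x_1]$ and $[x_0,x_2]$, and decreases on $[x_1,x_0]$ and $[x_2,x_+]$.*

*(c) $-\hbar\log\Psi\to\min(d_1,d_2)$ uniformly.*

Let $B_1=[x_-,x_0]$ and $B_2=[x_0,x_+]$. For $x\in B_i$ we have $\rho\ge\rho(x)$ between $x$ and $x_i$. The Cauchy-Schwarz inequality therefore gives

$$\rho(x)\,|f(x)-f(x_i)|^2\le|I|\int_{B_i}\rho f'^2,\qquad x\in B_i .\tag{7}$$

### 3.2 Conductance of the barrier

Define

$$k=\frac\hbar2\Big(\int_{x_1}^{x_2}\frac{dx}\rho\Big)^{-1},\qquad h_2(x)=\frac{2k}\hbar\int_{x_1}^x\frac{dx'}{\rho}\quad(x_1\le x\le x_2).\tag{8}$$

Extend $h_2$ by $0$ on the left and by $1$ on the right. Put $h_1=1-h_2$ and $M_i=\int\rho h_i$. The function $h_i$ is a smoothed indicator of well $i$. By Lemma 1(b), $\rho h_2\le Pk$ on $B_1$ and $\rho h_1\le Pk$ on $B_2$, so

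$$\int\rho h_1h_2\le Pk .\tag{9}$$

Lemma 1(c) and Laplace's method give, uniformly on $I$,

$$-\hbar\log k\to S,\qquad-\hbar\log\big[\Psi(h_i+k)\big]\to d_i .\tag{10}$$

Indeed $d_1+d_2=S$ on $[x_1,x_2]$, where $-\hbar\log(h_1+k)\to(d_1-d_2)_+$, and symmetrically for $h_2$. In particular $k$ is exponentially small, and $M_i\ge1/C$.

On polynomial time scales, an agent in the ergodic state behaves as a two-state chain. We need this statement with a *relative* error, because $\varphi$ and $\gamma$ may vary by exponentially large factors.

**Lemma 2** (Appendix B). *For $\hbar^{-3}\le s\le k^{-1/2}$, the kernel of $e^{sL}$ with respect to $\rho(y)\,dy$ is $\Pi_s(x,y)(1+O(P/s))$, uniformly in $x,y$, where*

$$\Pi_s(x,y)=\sum_{i=1,2}\frac{h_i(x)h_i(y)}{M_i}+\frac{ks}{M_1M_2}\big[h_1(x)h_2(y)+h_2(x)h_1(y)\big].\tag{11}$$

### 3.3 Stiffness

Define

$$\kappa=\min\Big\{\int G\rho^2\xi^2+\tfrac{\hbar^2}4\rho\,\xi'^2\ :\ \langle\xi,h_1\rangle=1,\ \langle\xi,h_2\rangle=-1\Big\}.\tag{12}$$

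This is the least second variation of the ergodic energy for a unit transfer of mass between the wells. The minimizer $\xi$ satisfies Neumann conditions and

$$G\rho\,\xi-\tfrac\hbar2L\xi=\kappa_1h_1-\kappa_2h_2,\qquad\kappa_1+\kappa_2=\kappa .\tag{13}$$

**Lemma 3** (Appendix C). *We have $|\xi|+|\xi'|\le P$, and $\kappa\to G(1/\ell_1+1/\ell_2)$.*

The quantities in (1) are

$$q(t)=\int h_1\,(m(t)-\rho),\qquad\omega=\sqrt{2k\kappa/\hbar}=e^{-(S+o(1))/2\hbar}.\tag{14}$$

We also write $y=\kappa q/\hbar$. Up to powers of $\hbar$, the collective rate $\omega$ is the square root of the rate at which one agent changes well in the ergodic state.

## 4 Time dependent problem: the slow regime

### 4.1 Estimates independent of the boundary conditions

Let $K(x,x')$ be the propagator of the second equation (4) from time $t$ to time $t+s$. Let $\mathcal A_s(x,x')$ be the minimum of $\int_0^s\frac12\dot X^2+V(X)$ over paths in $I$ from $x$ to $x'$.

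**Lemma 4** (Appendix D). *For fixed $s>0$ and $0<\delta\le1$, uniformly in $x,x'$,*

$$-o(1)\le-\hbar\log K-\mathcal A_s\le C_s\big(\delta+\sqrt\hbar+\delta^{-1/2}G\|m\|_{L^2([t,t+s]\times I)}\big).\tag{15}$$

*Moreover*

$$G\|m\|^2_{L^2([t,t+1]\times I)}\le C_0(1+G).\tag{16}$$

*The constants $C_s$ and $C_0$ do not depend on $G$.*

For $s=1$ this gives $|\log K|\le C/\hbar$. Put $\alpha=\log\varphi$ and $\beta=\log\gamma$. With Lemma 1(a), we deduce that $\operatorname{osc}_x\alpha\le C/\hbar$ for $t\le T-1$, and $\operatorname{osc}_x\beta\le C/\hbar$ for $t\ge1$.

By (6), $-\partial_t\alpha=L\alpha+\frac\hbar2\alpha_x^2-\frac G\hbar W$, and $\partial_tm=-J_x$ with $J=\frac\hbar2m(\alpha_x-\beta_x)$. Integration by parts gives

$$\frac d{dt}\int m\alpha=\int m\big(\tfrac G\hbar W+\tfrac\hbar2\alpha_x^2\big),\qquad\frac d{dt}\int\rho\alpha=\int\rho\big(\tfrac G\hbar W-\tfrac\hbar2\alpha_x^2\big).$$

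The same identities hold for $\beta$ with time reversed. For $\mathcal M=\int(\beta-\alpha)W$ we obtain the Lasry-Lions identity in symmetric form:

$$-\dot{\mathcal M}=\mathcal D:=\frac{2G}\hbar\int W^2+\frac\hbar2\int(m+\rho)(\alpha_x^2+\beta_x^2).\tag{17}$$

**Lemma 5.** *For $2\le\theta\le T/2$ we have $|\mathcal M|\le P/\theta$ on $[\theta,T-\theta]$, and hence*

$$\int_\theta^{T-\theta}\mathcal D\,dt\le P/\theta .\tag{18}$$

*At every time $0<t<T$,*

$$\|\sqrt m-\sqrt\rho\|_\infty\le P\sqrt{\mathcal D},\qquad\|W\|_\infty\le P(\sqrt{\mathcal D}+\mathcal D).\tag{19}$$

*Proof.* Since $\int W=0$, the oscillation bounds give $|\mathcal M|\le P\sqrt{\mathcal D}$ on $[1,T-1]$. Thus $\dot{\mathcal M}\le-\mathcal M^2/P$ there, which implies $-P/(T-1-t)\le\mathcal M\le P/(t-1)$.

For $R=\sqrt{m/\rho}$ we have $\int\rho R_x^2=\frac14\int m(\alpha_x+\beta_x)^2\le P\mathcal D$. By (7), $|\sqrt m-R(x_i)\sqrt\rho|\le P\sqrt{\mathcal D}$ on $B_i$. On a fixed neighbourhood of $b_i$ we have $\rho\ge1/C$, so $|\sqrt m-\sqrt\rho|\le C|W|$. Taking $L^2$ norms there gives $|R(x_i)-1|\le P\sqrt{\mathcal D}$, and (19) follows. ∎

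### 4.2 The Josephson phase

Consider

$$\hat p=\tfrac12\int\xi W-\int\rho\,\xi\alpha .$$

Writing $J=\hbar m\alpha_x-\frac\hbar2\rho(m/\rho)_x$, we find

$$\frac d{dt}\int\xi W=\hbar\int m\xi'\alpha_x+\int WL\xi,\qquad\frac d{dt}\int\rho\xi\alpha=\frac\hbar2\int\rho(\xi'\alpha_x-\xi\alpha_x^2)+\frac G\hbar\int\rho\xi W .$$

By (13) and $\int h_2W=-q$, the linear terms combine to $-y$:

$$\frac{d\hat p}{dt}=-y+\frac\hbar2\int\big(W\xi'\alpha_x+\rho\xi\alpha_x^2\big)=-y+O(P\mathcal D).\tag{20}$$

The last step uses Lemma 3, (19) and $|W|\le\|\sqrt m-\sqrt\rho\|_\infty(\sqrt m+\sqrt\rho)$.

Next, $\int_{B_1}\rho\xi=-\int_{B_2}\rho\xi=1+O(Pk)$. Applying (7) to $\alpha$ gives, for $t\le T-1$,

$$\hat p=\alpha(t,x_2)-\alpha(t,x_1)+O(P\sqrt{\mathcal D}+Pk).\tag{21}$$

So $\hbar\hat p$ measures the additional cost of being in the left well.

### 4.3 Reduction to a pendulum

For a function $p(t)$ we write

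$$z=2\omega\sinh(p/2),\qquad\Omega=\omega\cosh(p/2).$$

**Proposition 6.** *Let $\varepsilon=\hbar^n$, with $n\ge1$ fixed. There is $n'$, depending only on $n$, with the following property. If $\theta=\hbar^{-n'}$ and $T\ge4\theta$, there are $C^1$ functions $p,\tilde y$ on $[\theta,T-\theta]$ with $|p|\le C/\hbar$, $\Omega\le1$ and*

$$\dot p=-y,\qquad\dot{\tilde y}=-\omega^2\sinh p+O(\varepsilon\Omega^2),\qquad|y-\tilde y|\le\varepsilon\Omega .\tag{22}$$

*Moreover, for some $Z(t)>0$ and uniformly in $x$,*

$$\varphi=Z\,(h_1+e^{p}h_2)(1+O(\varepsilon)),\qquad\gamma=Z^{-1}(h_1+e^{-p}h_2)(1+O(\varepsilon)).\tag{23}$$

*Proof.* We choose three successive powers of $1/\hbar$. Take $s=P/\varepsilon$, then $r=Ps^2/\varepsilon^2$. Finally, using (18), take $\theta\ge2r$ so large that $\Delta=\int_{\theta/2}^{T-\theta/2}\mathcal D$ satisfies $P(\sqrt{r\Delta}+\Delta)\le\varepsilon$.

Set $p(t)=\hat p(\theta)-\int_\theta^ty$. By (20), $p=\hat p+O(\varepsilon)$.

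*Profiles.* Fix $t\in[\theta,T-\theta]$. By (19), $\frac G\hbar\int_{t-r}^{t+r}\|W\|_\infty\le\varepsilon$. On $[t-r,t+r]$ the propagators of (6) therefore agree with that of $L$ within factors $e^{\pm\varepsilon}$.

Propagate $\gamma$ from $t-r$ and $\varphi$ from $t+r$ by Lemma 2. Since $\Pi_{r+O(s)}=\Pi_r(1+O(\varepsilon))$, we obtain for $|t'-t|\le2s$

$$\gamma(t')=(\gamma_1h_1+\gamma_2h_2)(1+O(\varepsilon)),\qquad\varphi(t')=(\varphi_1h_1+\varphi_2h_2)(1+O(\varepsilon)).$$

The coefficients are positive and independent of $t'$. By (11), $\varphi_i/\varphi_j\le C/(kr)$.

Choose $t^\circ\in[t,t+1]$ with $\mathcal D(t^\circ)\le\Delta$. At that time (19) gives $\varphi_i\gamma_i=1+O(\varepsilon)$, and (21) gives $p(t^\circ)=\log(\varphi_2/\varphi_1)+O(\varepsilon)$. Also $|p(t)-p(t^\circ)|\le P\sqrt\Delta\le\varepsilon$. Hence (23) holds throughout $|t'-t|\le2s$, with $Z$ and $p$ evaluated at $t$.

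We also obtain $e^{|p|}\le C/(kr)$. Thus $|p|\le C/\hbar$ and $\Omega^2\le P/r$, so that $Cs\Omega\le\varepsilon$ by the choice of $r$.

*Flux.* For $s\le s'\le2s$, let $\pi^W$ be the propagator of (6) from $t$ to $t+s'$, as a kernel with respect to $\rho$. Put

$$F_{ij}=\iint(\rho h_i\gamma)(t,x)\,\pi^W(x,x')\,(\rho h_j\varphi)(t+s',x')\,dx\,dx' .$$

Then $\sum_jF_{ij}=\int h_im(t)$ and $\sum_iF_{ij}=\int h_jm(t+s')$, so

$$q(t)-q(t+s')=F_{12}-F_{21}.\tag{24}$$

The integrands are nonnegative, so we may insert (11) and (23) with their relative errors. By (9), each resulting term that contains a product $h_1h_2$ at the same point is $O(Pke^{|p|})$. The remaining term gives

$$F_{12}=ks'e^{p}+O\big((\varepsilon s+P)ke^{|p|}\big).$$

The same holds for $F_{21}$ with $-p$ in place of $p$. Since $P\le\varepsilon s$ and $\omega^2e^{|p|}\le4\Omega^2$,

$$y(t+s')=y(t)-s'\omega^2\sinh p(t)+O(\varepsilon s\,\Omega^2).$$

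Define $\tilde y(t)=s^{-1}\int_{t+s}^{t+2s}y$. Taking $s'=s$ and $s'=2s$ gives the second relation in (22). Averaging over $s'$ gives $|y-\tilde y|\le Cs\Omega^2\le\varepsilon\Omega$. ∎

### 4.4 Selection of the separatrix

Equations (22) approximate the pendulum $\ddot p=\omega^2\sinh p$. A long horizon forces the trajectory onto its stable separatrix $y=z$.

**Theorem 1.** *Assume (H). There is an absolute constant $N$ such that the following holds for small $\hbar$. For every $m_0$, $c_T$ and $T\ge\hbar^{-2N}$, there are a sign $\pm$ and a delay $t_0\in(0,\infty]$ such that, for $\hbar^{-N}\le t\le\hbar^NT$,*

$$\Big|\frac{\kappa q(t)}\hbar\mp\frac{2\omega}{\sinh\omega(t+t_0)}\Big|\le\hbar\,\omega\coth\omega(t+t_0)+\frac{\hbar^{1-N}}T,\tag{25}$$

$$(u-u_{\rm er})(t,x_1)-(u-u_{\rm er})(t,x_2)=\pm2\hbar\log\coth\frac{\omega(t+t_0)}2+O(\hbar^2).\tag{26}$$

*Proof.* We apply Proposition 6 with an exponent $n$ fixed below. The powers $P$ in this proof do not depend on $n$.

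We have $\dot z=-\Omega y$, $\dot\Omega=-zy/4$, $|z|\le2\Omega$ and $\omega^2\sinh p=\Omega z$. So $v=\tilde y-z$ satisfies

$$|\dot v-\Omega v|\le C_1\varepsilon\Omega^2$$

for some constant $C_1\ge1$.

Suppose that $|v|>2C_1\varepsilon\Omega$ at a time $t_*\in[\theta,T/2]$. While this inequality holds,

$$\frac{d|v|}{dt}\ge\frac{\Omega|v|}2,\qquad\dot\Omega=-\frac z4(z+v+y-\tilde y)\le\Omega|v| .$$

Thus $|v|-2C_1\varepsilon\Omega$ increases, and the inequality persists until $T-\theta$. On $[t_*,T-\theta]$ the function $v$ keeps its sign and $|v|$ increases.

Now $|v|\le P$, whereas $|v(t_*)|\ge\varepsilon\omega\ge e^{-C/\hbar}$. Hence $\int_{t_*}^{T-\theta}\Omega\le P$. Also $|\int_{t_*}^{T-\theta}y|\le2\sup|p|\le P$. Since $v=y+O(\Omega)$, we get $|v(t_*)|\,T/4\le P$. We have proved

$$|y-z|\le C\varepsilon\Omega+P/T\qquad\text{on }[\theta,T/2].\tag{27}$$

Let $\bar p$ solve $\dot{\bar p}=-2\omega\sinh(\bar p/2)$ with $\bar p(\theta)=p(\theta)$. Explicitly,

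$$\bar p(t)=\pm2\log\coth\frac{\omega(t-\theta+t_0)}2,\qquad z(\theta)=\pm\frac{2\omega}{\sinh\omega t_0}.\tag{28}$$

This defines the sign and the delay, with $t_0=\infty$ if $p(\theta)=0$.

As long as $|p-\bar p|\le1$, we have $\Omega\le C(\omega+|\dot{\bar p}|)$, and (27) gives

$$\frac d{dt}|p-\bar p|\le-\omega|p-\bar p|+C\varepsilon(\omega+|\dot{\bar p}|)+P/T .$$

Since $\int|\dot{\bar p}|\le|p(\theta)|\le P$, it follows that $|p-\bar p|\le P(\varepsilon+t/T)$.

Fix $n$ so that $P\varepsilon\le\hbar^2$. Then fix $N$ so that $Pt/T\le\hbar^2$ and $2\theta/(t-\theta)\le\hbar^2$ in the stated range of times. The second condition allows us to replace $t-\theta$ by $t$ in (28), because $|\dot{\bar p}|\le2/(t-\theta)$. Therefore

$$\Big|p(t)\mp2\log\coth\frac{\omega(t+t_0)}2\Big|\le3\hbar^2 .\tag{29}$$

With (23) this gives (26). For the explicit function in (29), $z$ equals $\pm2\omega/\sinh\omega(t+t_0)$ and $\Omega$ equals $\omega\coth\omega(t+t_0)$. Since $dz/dp=\Omega$, (27) and (29) give (25). ∎

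Within the range of Theorem 1 and for $t\le1/\omega$, every solution thus obeys

$$\kappa|q(t)|\le(2+O(\hbar))\,\frac\hbar t .$$

Equality holds to leading order when $t_0\ll t\ll1/\omega$. By Lemma 3, this is the law (2).

The factor $2$ has a simple heuristic reading. The flux across the barrier is about $ke^p$, so crossing costs $\hbar p\simeq S+\hbar\log(\text{flux})$. When $q\propto1/t$ the flux is proportional to $t^{-2}$, and this cost falls at the rate $2\hbar/t$. An agent is indifferent to waiting when the additional congestion in the left well equals that rate.

## 5 The full game

Theorem 1 does not say whether the window $t_0\ll t\ll1/\omega$ exists. We now relate the delay defined by (28) to the initial condition.

### 5.1 A slightly unbalanced crowd

**Theorem 2.** *Assume (H). There is $N_1$ such that, for every $N_2\ge N_1$, there is $N_3$ with the following property for small $\hbar$. If*

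$$|m_0/\rho-1|\le\hbar^{N_1},\qquad q(0)\ge\hbar^{N_2},\qquad T\ge\hbar^{-N_3},$$

*then, for every $c_T$, the sign in Theorem 1 is $+$ and $t_0\le\hbar^{-N_3}$.*

An example is $m_0=\rho\,[1+\hbar^{N_1}(h_1-M_1)]$. The constant $2$ is therefore attained for every landscape and coupling satisfying (H).

*Proof.* At $t=0$ we have $\beta=\log(m_0/\rho)-\alpha$, so $|\mathcal M(0)|\le P\hbar^{N_1}$. Lemma 5 gives $\int_0^{T/2}\mathcal D\le P(\hbar^{N_1}+1/T)$. For large $N_1$ and $N_3$, (19) then gives $\frac G\hbar\int_0^\theta\|W\|_\infty\le1$.

Put $p=p(\theta)$ and $f=h_1+e^ph_2$. We apply (24) between the times $0$ and $\theta$, and use $\rho\gamma(0)=m_0/\varphi(0)$ together with (23):

$$q(0)-q(\theta)\le F_{12}\le C\int\rho h_1\,\frac{e^{\theta L}(h_2f)}{e^{\theta L}f}.$$

The fraction is at most $1$. By Lemma 2 and (9), its numerator is at most $Ce^ph_2+Pk\theta(1+e^p)$, and its denominator is at least $h_1/C$. Since $\min(h_1,e^ph_2)\le2(1+e^p)h_1h_2$, we obtain

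$$q(0)-q(\theta)\le Pk\theta\,(1+e^p).$$

If $q(\theta)\le q(0)/2$, then $ke^p\ge q(0)/(P\theta)$. So $p$ is large and positive, and $z(\theta)^2\ge q(0)/(P\theta)$.

If $q(\theta)>q(0)/2$, then (27) and $\Omega\le\omega+|z|$ give $z(\theta)\ge q(0)$, provided $N_3$ is large.

In both cases $z(\theta)$ is positive and at least a fixed power of $\hbar$. By (28), $t_0\le2/z(\theta)$. ∎

### 5.2 A narrow crowd

Suppose now that $V(b_1)=V(b_2)=0$. Put

$$D(x,x')=\Big|\int_x^{x'}\sqrt{2V}\Big|,\qquad S_0=D(b_1,b_2).$$

The crowd starts near a point $x_*$ with $D(x_*,b_1)<D(x_*,b_2)$. Define

$$\delta_*=\begin{cases}0&\text{if }x_*\le b_1,\\ D(b_1,x_*)&\text{if }x_*>b_1.\end{cases}$$

Then $D(x_*,b_2)-D(x_*,b_1)=S_0-2\delta_*>0$.

**Theorem 3.** *Let $V$ have the shape required in (H), with $V(b_1)=V(b_2)=0$. For every $\eta>0$ there are $G_0,r_0>0$ with the following property. Fix $0<G\le G_0$, and let $\hbar$ be small enough. If $m_0$ is supported in $|x-x_*|\le r_0$ and $T\ge e^{S_0/\hbar}$, then, for every $c_T$, the sign in Theorem 1 is $+$ and*

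$$|\hbar\log t_0-\delta_*|\le\eta .\tag{30}$$

Since $G$ is fixed first, the healing length $\hbar^2/G$ still tends to zero. We do not need to describe the initial expansion of the crowd, because the following lemma carries information across it. It is a nonlinear analogue of the Hilbert-metric estimates for Schrödinger bridges [19].

**Lemma 7** (Appendix E). *Let $(\Phi,\Gamma)$ and $(\Phi^*,\Gamma^*)$ be positive solutions of (4) on $[s,T]$, with unit mass and the same terminal cost. Then, for $s\le t\le T$,*

$$\operatorname{osc}_x\log\frac{\Phi(t)}{\Phi^*(t)}\le\operatorname{osc}_x\log\frac{\Gamma(s)}{\Gamma^*(s)} .$$

*Proof of Theorem 3.* It suffices to obtain an error $O(\eta)$, with a numerical constant, for small $\eta$.

*The crowd at a fixed time.* As $s\to\infty$, uniformly in $x,x'$,

$$\mathcal A_s(x,x')\to\min_{i=1,2}\,[D(x,b_i)+D(b_i,x')].$$

For the upper bound, travel at a speed slightly above $\sqrt{2V}$ and wait at $b_i$. For the lower bound, a path of bounded action visits a point where $V=O(1/s)$, and this point is close to $b_1$ or $b_2$. One then uses $\frac12\dot X^2+V\ge\sqrt{2V}\,|\dot X|$.

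In Lemma 4 choose, in this order, a large integer $s$, a small $\delta$, and small $G_0$ and $r_0$. By (16), the last term in (15) tends to zero with $G$. Integrating $K$ against $\Gamma(0,\cdot)$, which is supported near $x_*$, gives for small $\hbar$

$$-\hbar\log\Gamma(s,x)=\text{const}+\min\{D(b_1,x),\ S_0-2\delta_*+D(b_2,x)\}+O(\eta).\tag{31}$$

We also take $G_0$ so small that (H) holds, $|S-S_0|\le\eta$, and $|d_i-D(b_i,\cdot)|\le\eta$.

*A reference solution.* Put $t^*=e^{(\delta_*+\eta)/\hbar}$, so that $\omega t^*\to0$. Let $(\Phi^*,\Gamma^*)$ start from the example given after Theorem 2, with horizon $T+t^*-s$ and terminal cost $c_T$. By Theorem 2, (29) and (14), its phase satisfies

$$\hbar p^*(t)=S-2\delta_*-2\eta+o(1),\qquad t^*\le t\le t^*+\theta .$$

In particular $k\le e^{-p^*}\le1$. Hence $h_1+e^{-p^*}h_2$ is within a factor $3$ of $(h_1+k)+e^{-p^*}(h_2+k)$. By (23) and (10),

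$$-\hbar\log\Gamma^*(t^*,x)=\text{const}+\min\{d_1(x),\ \hbar p^*(t^*)+d_2(x)\}+o(1).$$

Up to an additive constant, this agrees with (31) within $O(\eta)$.

*Matching.* Shift the reference solution so that $t^*$ becomes $s$. Both games now end at $T$. Lemma 7 at time $\theta$, together with (23), gives

$$\hbar p(\theta)=S-2\delta_*+O(\eta)>0 .$$

By (28), $\omega t_0=(2+o(1))e^{-p(\theta)/2}$. With (14), this gives $\hbar\log t_0=\delta_*+O(\eta)$. ∎

Under the hypotheses of Theorem 3 there are thus two behaviours.

- A crowd released at the bottom of a well, or behind it, follows the law (2) for all $e^{2\eta/\hbar}\le t\le\hbar/\omega$.
- A crowd released on the inner slope has an exponentially long delay, once $\eta<\delta_*$. By (25), it is divided correctly between the wells, to exponential accuracy, within a polynomial time.

## 6 Conclusion

For a double well on an interval at weak noise, the zero mode of $\hat D$ gives rise to a slow nonlinear regime. The boundary conditions fix only a sign and a delay. Between the delay and the tunnelling time, the imbalance obeys $\kappa|q|\simeq2\mu\sigma^2/t$. In the cases where we have shown the delay to be short, the exponential approach to the ergodic state is therefore preceded by an exponentially long algebraic one.

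We have not determined the delay of a macroscopic imbalance at arbitrary coupling. That would require a finer description of the initial transient. Landscapes with more wells, and higher dimensions, are also left open.

## Appendix A. Proof of Lemma 1

*(a)* Smooth trial functions show that the minimal energy tends to the Thomas-Fermi minimum. Uniform convexity of $\int V\rho+\frac G2\rho^2$ gives $\rho\to\rho_0$ in $L^2$. Since $\lambda$ is the energy plus $\frac G2\int\rho^2$, it tends to $\lambda_0$. At a maximum of $\Psi$, (5) gives $G\rho\le\lambda$.

Let $x_\hbar\to x$, and reflect $\Psi$ at the walls. Along a subsequence, $\Psi(x_\hbar+\hbar\,\cdot)$ converges locally uniformly to a bounded solution $\psi\ge0$ of

$$\tfrac12\psi''=(V(x)-\lambda_0+G\psi^2)\psi\quad\text{on }\mathbb R .$$

If $V(x)\ge\lambda_0$, then $\psi$ is convex and bounded, hence constant and zero. Otherwise the maximum principle gives $\psi^2\le\rho_0(x)$, so $\psi$ is concave and hence constant. It cannot then vanish: $\Psi>0$ would satisfy $\hbar^2\Psi''\le-(\lambda_0-V(x))\Psi$ on intervals much longer than $\hbar$, contrary to Sturm's theorem. Thus $\psi^2=\rho_0(x)$, which proves uniform convergence.

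The function $w=\hbar\Psi'/\Psi$ vanishes at the walls and satisfies $\hbar w'+w^2=2(V+G\rho-\lambda)$. Evaluating this at the extrema of $w$ gives $|w|\le C$.

*(b)* Let $(a,a')$ be a maximal interval on which $\Psi'>0$. Then $\Psi''(a)\ge0\ge\Psi''(a')$, so

$$V(a)+G\rho(a)\ge\lambda\ge V(a')+G\rho(a').$$

Hence $V(a)>V(a')$, and $V'<0$ somewhere in the interval. Likewise $V'>0$ somewhere in each maximal interval on which $\Psi'<0$. The successive signs of $\Psi'$, with repetitions merged, therefore form a subsequence of $(+,-,+,-)$. By (a), all four occur and the two maxima tend to $b_1$ and $b_2$.

*(c)* The functions $u_{\rm er}$ are uniformly Lipschitz and satisfy $u_{\rm er}'^2-\hbar u_{\rm er}''=2(V+G\rho-\lambda)$. By (a) and the stability of viscosity solutions [20], every limit $\bar u$ vanishes on $I_1\cup I_2$ and solves $|\bar u'|=\sqrt{2(V-\lambda_0)_+}$ in the viscosity sense. Between $I_1$ and $I_2$ the right side is positive, so the Dirichlet problem has the unique solution $\min(d_1,d_2)$ [20]. On the two outer intervals $\bar u$ is monotone by (b), which determines it. ∎

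## Appendix B. Proof of Lemma 2

Let $\tau$ solve $L\tau=-1$ away from $x_1,x_2$, with $\tau(x_1)=\tau(x_2)=0$ and Neumann conditions at the walls. On $[x_-,x_1]$,

$$|\tau'(x)|=\frac2{\hbar\rho(x)}\int_{x_-}^x\rho\le\frac C\hbar,$$

and similarly on $[x_2,x_+]$. On $[x_1,x_2]$ the Green function with respect to $\rho(y)\,dy$ is

$$k^{-1}h_2(x\wedge y)\,h_1(x\vee y)\le k^{-1}h_1(y)h_2(y).$$

By (9), $0\le\tau\le P$ on $I$.

Let $0=e_0<e_1<e_2<\cdots$ be the eigenvalues of $-L$. Its Dirichlet form $\mathcal E(f,f_1)=\frac\hbar2\int\rho f'f_1'$ satisfies

$$\mathcal E(f,h_2)=k\,[f(x_2)-f(x_1)].\tag{32}$$

The trial function $h_2-M_2$ gives $e_1\le Ck$. Applying (7) to functions that vanish at $x_1$ and $x_2$, the min-max principle gives $e_2\ge\hbar/C$.

The kernel of $e^L$ is at most $e^{C/\hbar}$, by comparison with the Neumann heat kernel and Lemma 1(a). For $s\ge\hbar^{-3}$, the modes of index at least $2$ therefore contribute at most $e^{C/\hbar-e_2(s-1)}\le k$ to the kernel of $e^{sL}$.

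Let $\chi$ be the normalized eigenfunction for $e_1$, and put $\bar\chi=\chi(x_1)h_1+\chi(x_2)h_2$. The maximum principle gives

$$|\chi-\bar\chi|\le e_1\|\chi\|_\infty\,\tau\le Pk\|\chi\|_\infty .$$

Since $\|\bar\chi\|_\infty^2\le C\langle\bar\chi,\bar\chi\rangle$, we get $\|\chi\|_\infty\le C$. With a suitable sign, the conditions $\langle\chi,1\rangle=0$ and $\langle\chi,\chi\rangle=1$ now give

$$\chi=\sqrt{M_2/M_1}\,h_1-\sqrt{M_1/M_2}\,h_2+O(Pk).$$

Taking $f=\chi$ in (32) yields $e_1=k(1+O(Pk))/(M_1M_2)$. The kernel of $e^{sL}$ is consequently

$$1+e^{-e_1s}\chi(x)\chi(y)+O(k)=\Pi_s(x,y)\,(1+O(ks+Pk))+O(Pk).$$

Finally $\Pi_s\ge ks$ and $ks\le1/s$. ∎

## Appendix C. Proof of Lemma 3

In (12), use smooth functions compactly supported in $I_1\cup I_2$ whose product with $\rho_0$ approximates $\mathbf 1_{I_1}/\ell_1-\mathbf 1_{I_2}/\ell_2$ in $L^2$. Rescale their two components to meet the constraints. This gives $\limsup\kappa\le G(1/\ell_1+1/\ell_2)$.

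Testing (13) against a fixed bump in each $I_i$ then gives $|\kappa_i|\le C$. Near $b_i$, the bound on $\kappa$ controls the $H^1$ norm of $\xi$ by $C/\hbar$, so $|\xi(x_i)|\le P$. The maximum principle for (13) gives

$$|\xi|\le\max_i|\xi(x_i)|+C\tau/\hbar\le P .$$

By (13) and Lemma 1(a), $\|\xi''\|_\infty\le P+C\|\xi'\|_\infty/\hbar$. Interpolation gives $\|\xi'\|_\infty\le P$.

The functions $\rho\xi$ are bounded in $L^2$. By Lemma 1(c) they tend to zero away from $\bar I_1\cup\bar I_2$. Every weak limit is therefore supported there, with integrals $1$ on $I_1$ and $-1$ on $I_2$. The Cauchy-Schwarz inequality gives $\liminf\kappa\ge G(1/\ell_1+1/\ell_2)$. ∎

## Appendix D. Proof of Lemma 4

Extend $V$ and $m$ to the line by even reflections. The method of images and the Feynman-Kac formula express $K$ as a sum of positive Brownian-bridge expectations.

*First inequality in (15).* Dropping $Gm$ increases $K$. By Schilder's theorem and Varadhan's lemma [21], $-\hbar$ times the logarithm of each remaining term tends to the minimal action between its endpoints. The convergence is uniform in $x,x'$ because $V$ is Lipschitz. Folding a path into $I$ preserves its action, and distant images have Gaussian weights. This proves the inequality.

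*Second inequality in (15).* Keep only the direct term. Let $\mathsf B$ be a standard Brownian bridge on $[0,s]$. For any $H^1$ path $X$ from $x$ to $x'$, the Cameron-Martin formula and Jensen's inequality give

$$-\hbar\log K\le\tfrac\hbar2\log(2\pi\hbar s)+\int_0^s\Big[\tfrac12\dot X_r^2+\mathbb E\,(V+Gm)(t+r,X_r+\sqrt\hbar\,\mathsf B_r)\Big]dr .$$

We average over a fan of paths, as in [18]. Take $X=X^0+a\phi$, where $X^0$ minimizes the action, $\phi(r)=\min(r,s-r)^{2/3}$, and $a$ is uniform on $[-\delta,\delta]$. The kinetic and potential terms exceed $\mathcal A_s$ by at most $C_s(\delta+\sqrt\hbar)$. The folded position at time $r$ has density at most $C_s/(\delta\phi(r))$. Since $1/\phi$ is integrable, the Cauchy-Schwarz inequality bounds the congestion term as in (15).

*Proof of (16).* Let $K^0$ be the Neumann heat kernel at time $1$, and put $Y=\int_t^{t+1}(V+Gm)(r,X_r)\,dr$. Weight reflected Brownian paths by $\Gamma(t,X_t)\,e^{-Y/\hbar}\,\Phi(t+1,X_{t+1})$. The resulting probability measure has marginals $m(r)$.

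Given the endpoints, the mean of $e^{Y/\hbar}$ is $K^0/K$. By Jensen's inequality, the conditional mean of $Y$ is at most $\hbar\log(K^0/K)$. We average over the endpoints and use (15) with $s=\delta=1$:

$$G\|m\|_{L^2}^2\le\mathbb E\,Y\le C_0'\,(1+G\|m\|_{L^2}),$$

where $C_0'$ depends only on $V$. This gives (16). ∎

*Existence of solutions.* Theorem 1 of [7] gives a weak solution of (4) for $m_0\in L^2$, $c_T\in L^\infty$ and a bounded continuous congestion cost that is nondecreasing in $m$. Apply it with $G\min(m,M)$ in place of $Gm$. The argument above bounds $\min(m,M)$ in $L^2$, and hence bounds $\Phi$ from below, independently of $M$. The maximum principle then bounds $\Gamma$ and $m$ independently of $M$, so the truncation is inactive for large $M$. Parabolic regularity gives a solution of the class used here.

## Appendix E. Proof of Lemma 7

Put $f_1=\log(\Phi/\Phi^*)$ and $f_2=\log(\Gamma^*/\Gamma)$. Then $\frac G\hbar(m-m^*)=a\,(f_1-f_2)$ for a bounded function $a>0$. Equations (4) give

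$$-\partial_tf_1=\mathcal L_1f_1+a(f_2-f_1),\qquad\partial_tf_2=\mathcal L_2f_2+a(f_1-f_2),$$

where each $\mathcal L_i$ is $\frac\hbar2\partial_x^2$ plus a drift, with Neumann conditions. Also $f_1(T)=0$.

Let $M$ be the maximum of $f_1$ and $f_2$ on $[s,T]\times I$. Then

$$(-\partial_t-\mathcal L_1+a)(M-f_1)\ge0,\qquad(\partial_t-\mathcal L_2+a)(M-f_2)\ge0 .$$

If $M>\max(0,\max f_2(s))$, the maximum principle makes both $M-f_1$ and $M-f_2$ strictly positive, which is impossible. So $f_1,f_2\le\max(0,\max f_2(s))$.

Suppose $\max f_2(s)<0$. Then $M=0$, and the second inequality gives $f_2(T)<0=f_1(T)$. Hence $m(T)>m^*(T)$ everywhere, contrary to the equality of the masses.

Therefore $f_1\le\max f_2(s)$. Exchanging the two solutions gives $f_1\ge\min f_2(s)$. ∎
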